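# Classical Shadows from Very Few Fixed Measurement Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical shadows draw their measurements from an exponentially large ensemble. We ask how many bases are needed if the list is fixed in advance, is public, and must serve every state and every observable. For $n$ qubits, accuracy $\epsilon$ and observables with $\mathrm{tr}(O^2)\le B$, the answer is of order $\min(B/\epsilon^2,2^n)$. One list of this length attains the optimal number of state copies for any number of predictions. In particular, order $1/\epsilon^2$ fixed bases estimate the fidelity of any state with any pure target, whatever the system size. The best previous sample-optimal protocol uses order $4^n$ bases. Our optimal list comes from the probabilistic method. We also construct an explicit list of ancilla-free Clifford circuits that keeps the dimension-free sample complexity and, at fixed accuracy, needs only polylogarithmic depth and polylogarithmically many random bits per copy.

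## I. Introduction and Main Results

### A. Motivation

An experiment that characterizes a quantum system pays for state copies and for measurement settings. Each copy has to be prepared, and each setting has to be compiled and calibrated. Full tomography of $n$ qubits needs at least order $D=2^n$ of both.

Huang and Kueng [1] removed the first cost for linear features $\mathrm{tr}(O_i\rho)$, $1\le i\le M$, with $\mathrm{tr}(O_i^2)\le B$; see also [2]. Their classical shadows reach accuracy $\epsilon$ with order $B\log(M)/\epsilon^2$ copies, and the features may be chosen after the measurements. The second cost remains, since each copy is measured in one of $2^{\Theta(n^2)}$ stabilizer bases. Yang, Chen and Zhu [3] recently reduced this number to $\Theta(D^2)$ and proved that the standard estimator allows no further reduction.

A formula in the appendix of [1] suggests that far fewer bases might do. Write
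$$R=B/\epsilon^2,$$
and assume $R\ge1$, since otherwise zero is an accurate prediction. The lower bound on copies proved there is a minimum of three terms, matched up to logarithms by three different protocols. This minimum factorizes:
$$\min\left\{\frac{B\log M}{\epsilon^2},\frac{B^2D}{\epsilon^4},\frac{BD^2}{\epsilon^2}\right\}=R\cdot\min\big\{\log M,\;D\min(R,D)\big\}.\tag{1}$$

Now consider any measurement with $L$ outcomes whose predictions are averages of scores of size $\sqrt B$. It needs order $R\min\{\log M,L\}$ copies, because $RL$ samples reveal the whole outcome distribution to sufficient accuracy. Eq. (1) is therefore the cost of a measurement with $D\min(R,D)$ outcomes, which is the number supplied by $\min(R,D)$ bases.

Does such a list of bases exist? For fidelity estimation its length would not depend on $n$, and it would be blind to almost all of the $D^2-1$ parameters of $\rho$. It would also have to work for states and observables chosen by someone who has read the list. We show that it exists, and that its length is optimal up to a constant factor.

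### B. The procedure

*Data acquisition phase:* Fix unitaries $U_1,\dots,U_k$. For each $j$, apply $U_j$ to $T$ copies of $\rho$ and measure them in the computational basis. The shadow consists of the $N=kT$ resulting pairs $(j,b)$ with $b\in\{0,1\}^n$. The experimenter makes no random choices. The expected frequency of $(j,b)$ is $\mathrm{tr}(E_{j,b}\rho)$, where
$$E_{j,b}=\tfrac1k\,U_j^\dagger|b\rangle\langle b|U_j .$$

*Prediction phase:* A short list is not informationally complete, so linear inversion is unavailable. We instead approximate each observable in operator norm by a combination of the $E_{j,b}$ with small coefficients. Throughout, $\|\cdot\|_p$ denotes the Schatten $p$-norm.

> **Algorithm 1** (*Prediction with bounded scores*). For each observable $O$:
>
> 1. Find real numbers $\alpha$ and $f(j,b)$ that minimize $\big\|O-\alpha\mathbb I-\sum_{j,b}f(j,b)E_{j,b}\big\|_\infty$ subject to $|f(j,b)|\le6\|O\|_2$.
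> 2. Output $\alpha$ plus the average of $f$ over the shadow.

Step 1 is a semidefinite program that does not involve the data. Because the scores are bounded, step 2 needs no median of means.

### C. Rigorous performance guarantees

**Theorem 1** (informal version). *There is a fixed list of order $\min(B/\epsilon^2,D)$ bases with the following property. For every state and any $M$ observables with $\mathrm{tr}(O_i^2)\le B$, Algorithm 1 is $\epsilon$-accurate with high probability once the number of copies has the order given in Eq. (1). With order $D$ bases, its predictions are exactly unbiased.*

Appendix A contains the precise statement and the proof. The two factors in $B\log(M)/\epsilon^2$ thus acquire separate meanings: there are $B/\epsilon^2$ settings, and each is repeated $\log M$ times. Predicting more features never requires a new setting.

### D. Illustrative applications

*Fidelity estimation with public settings:* A source that knows the only measurement basis can imitate any target by preparing its dephased version. Theorem 1 with $B=1$ shows that order $1/\epsilon^2$ public bases defeat every such imitation by identically prepared copies, for all pure targets. The estimate also tolerates faulty records. Altering a fraction $\gamma$ of them moves it by at most $12\gamma$.

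*A single circuit with few ancillas:* Prepare a uniform superposition over $j$ in an ancilla register, apply $U_j$ conditioned on it, and read out all qubits. This gives sample-optimal shadows from one fixed circuit with $\log_2\min(R,D)+\mathcal O(1)$ ancillas. Theorem 2 below shows that this count is optimal up to the additive constant. Informationally complete single-circuit schemes, such as [4, 5], need at least $n$ ancillas.

*Very short Clifford lists (non-example):* The bases in Theorem 1 cannot in general be stabilizer bases. Each stabilizer basis measures $D-1$ nontrivial Pauli operators, and a random maximal stabilizer group contains any one of them, up to sign, with probability $1/(D+1)$. If $k\le n$, some group therefore contains fewer than $n$ measured operators, and these generate a proper subgroup. Choose two orthogonal joint eigenstates of the group that agree on this subgroup. They produce identical statistics in all $k$ bases. A related obstruction appears in [6].

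### E. A matching lower bound

**Theorem 2** (informal version). *Let $1\le B\le D$ and $\epsilon\le1/16$. Any list of single-copy measurements that permits $\epsilon$-accurate prediction of every observable with $\mathrm{tr}(O^2)\le B$ on every state has at least order $D\min(B/\epsilon^2,D)$ outcomes in total. This holds for any estimator and any number of copies.*

The proof is in Appendix B. Together with the lower bound (1) from [1], it shows that Theorem 1 minimizes settings and copies simultaneously.

## II. Explicit Clifford circuits

The list in Theorem 1 is a typical sample from the Haar measure. Its circuits are exponentially large, and so is the program in Algorithm 1. Efficient circuits are available if one accepts a longer list.

**Theorem 3** (informal version). *Let $\lambda=\log_2(2nB/\epsilon^2)$. There is an explicit list of $2^{\mathcal O(\lambda^3)}$ ancilla-free Clifford circuits, each with $\mathcal O(n\lambda)$ gates and depth $\mathcal O(\lambda^3)$, with the following property. If each copy is measured with a random member of the list, order $B\log(M)/\epsilon^2$ copies predict any $M$ observables with $\mathrm{tr}(O_i^2)\le B$ on any state. Fidelities with stabilizer states are predicted in polynomial time.*

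Each circuit has two stages. The first makes the readout of all but $\mathcal O(\lambda)$ qubits nearly uniform on average over the list, whatever the input. Measuring these qubits reveals almost nothing about the state, and so it nearly preserves inner products. The second stage takes an ordinary classical shadow of the few remaining qubits. Appendix C gives the details.

## III. Discussion

### A. Related work

*Small shadow ensembles.* The $\Omega(D^2)$ lower bound of [3] concerns the estimator that inverts the measurement channel. That paper obtains $\Theta(D)$ bases only on average over observables. Theorem 1 shows that other scores reach $\Theta(D)$ in the worst case without bias, and that a bias of $\epsilon/2$ removes the dependence on $D$. Shallow approximate designs [7] reduce the circuit depth but still contain exponentially many circuits.

*Few settings with weaker guarantees.* Random circuits can be reused many times [8, 9] if the state and observables are independent of them. Derandomized shadows [10] tailor the settings to known observables. A few simple measurements certify almost all target states [11, 12]. Our lists serve all states and all targets.

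*Optimized post-processing.* For a given measurement, convex programs produce good unbiased scores [13] and near-minimax affine fidelity estimators [14]. Algorithm 1 is of this kind. Our contribution is to determine how small the measurement can be.

*Random bases and low-rank recovery.* A random basis separates two given states by an amount proportional to their Hilbert–Schmidt distance [15, 16]. Constantly many random bases determine all pure states [17] and retain a constant fraction of their Fisher information [18]. Aubrun and Lancien [19] sparsify the uniform POVM to $\mathcal O(D^2)$ outcomes. Combined with duality, their result would give a POVM version of our unbiased case.

Appendix A uses the net and spectral splitting arguments of low-rank recovery [20, 21], followed by the duality behind Kashin representations [22]. We use these tools to obtain bounded scores, which apply long before there are enough copies to recover a state. Theorem 2 is a variant, for projectors, of known Gelfand width bounds for Schatten classes [23].

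*Uncertainty relations.* Our first Clifford stage is a metric uncertainty relation in the sense of Fawzi, Hayden and Sen [24]. Alternating Hadamard layers with extractors is their adaptation of a construction by Indyk [25]. To obtain shallow Clifford circuits, we substitute a sparse version of Trevisan's linear extractor [26, 27]. The principle that an uninformative readout preserves geometry is due to Hayden and Winter [28]. Lemma 4 turns it into an estimator with dimension-free variance.

### B. Summary

Each protocol below estimates any pure-state fidelity to fixed accuracy from a constant number of copies.

| Protocol | Number of bases | Unbiased | Explicit |
|---|---|---|---|
| Random Clifford circuits [1] | $2^{\Theta(n^2)}$ | yes | yes |
| Phase designs [3] | $\Theta(4^n)$ | yes | yes |
| Theorem 1, without bias | $\Theta(2^n)$ | yes | no |
| Theorem 3 | $2^{\mathcal O(\log^3n)}$ | no | yes |
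| Theorem 1 | $\Theta(1)$ | no | no |

### C. Outlook

*The shortest Clifford list.* At fixed accuracy, its length lies between $n+1$ and $2^{\mathcal O(\log^3 n)}$. We have not closed this gap. In particular, we do not know whether polynomially many uniformly random Clifford circuits work for all states and all targets at once.

*Efficient lists of constant length.* It remains open whether the list in Theorem 1 can consist of polynomial-size circuits with non-Clifford gates.

## Appendix A: Proof of Theorem 1

### 1. Random bases detect every low-rank matrix

Let $U_1,\dots,U_k$ be independent Haar-random unitaries. We use one external result.

**Fact 1** ([29, Corollary 17]). *There is an absolute constant $c_0>0$ with the following property. If a real function $F(U_1,\dots,U_k)$ is $\ell$-Lipschitz for the metric $(\sum_j\|U_j-V_j\|_2^2)^{1/2}$, then $\Pr[|F-\mathbb EF|\ge t]\le2\exp(-c_0Dt^2/\ell^2)$.*

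For Hermitian $X$, let $X^\circ=X-\mathrm{tr}(X)\mathbb I/D$ and define the seminorms
$$\Phi(X)=\sum_{j,b}|\mathrm{tr}(E_{j,b}X^\circ)|,\qquad\bar\Phi(X)=\mathbb E\,\Phi(X).$$

**Lemma 1.** $\tfrac13\|X^\circ\|_2\le\bar\Phi(X)\le\|X^\circ\|_2\le\|X\|_2$.

*Proof.* We use the fourth-moment method, as in [16]. For a uniformly random unit vector $u$, we have $\bar\Phi(X)=D\,\mathbb E|\langle u|X^\circ|u\rangle|$. A standard complex Gaussian vector has independent length and direction, and its mean squared length is $D$. Hence $\bar\Phi(X)=\mathbb E|Z|$, where $Z=\sum_ix_i(e_i-1)$, the $x_i$ are the eigenvalues of $X^\circ$, and the $e_i$ are independent exponential variables of mean one.

The second and fourth central moments of $e_i$ are $1$ and $9$. So $\mathbb EZ^2=\|X^\circ\|_2^2$ and $\mathbb EZ^4\le9\|X^\circ\|_2^4$. The upper bound follows from Cauchy–Schwarz. The lower bound follows from Hölder's inequality $\mathbb EZ^2\le(\mathbb E|Z|)^{2/3}(\mathbb EZ^4)^{1/3}$. ∎

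**Lemma 2.** *There is an absolute integer constant $C$ such that, for $1\le r\le D$ and $k=Cr$, the following holds with probability at least $1-e^{-rD}$:*
$$|\Phi(X)-\bar\Phi(X)|\le\tfrac16\|X\|_2\quad\text{for all Hermitian }X\text{ of rank at most }r.\tag{A1}$$

*Proof.* Let $\Sigma$ be the set of such matrices with $\|X\|_2=1$, and fix $X\in\Sigma$. Replacing each $U_j$ by $V_j$ changes $\Phi(X)$ by at most
$$\frac1k\sum_j\|U_jX^\circ U_j^\dagger-V_jX^\circ V_j^\dagger\|_1\le\frac2k\sum_j\|U_j-V_j\|_2\le\frac2{\sqrt k}\Big(\sum_j\|U_j-V_j\|_2^2\Big)^{1/2}.$$
By Fact 1, $|\Phi(X)-\bar\Phi(X)|\le1/12$ except with probability $2e^{-c_0Dk/576}$.

Write $X=W\Lambda W^\dagger$, where $W$ is a $D\times r$ isometry and $\Lambda$ is real diagonal with $\|\Lambda\|_2=1$. Take $1/150$-nets of the isometries in operator norm and of these diagonal matrices in Hilbert–Schmidt norm. By the volume bound, they combine to a $1/50$-net of $\Sigma$ with at most $301^{2Dr+r}$ points. For large $C$, the deviation is at most $1/12$ on the whole net with probability at least $1-e^{-rD}$.

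Assume this event, and put $s=\max_\Sigma\Phi$. Let $X'$ be the net point nearest to $X\in\Sigma$. The difference $X-X'$ is a sum of two Hermitian matrices, each of rank at most $r$ and Hilbert–Schmidt norm at most $1/50$. Thus $\Phi(X-X')\le s/25$. It follows that $s\le13/12+s/25$, so $s<5/4$. Finally,
$$|\Phi(X)-\bar\Phi(X)|\le\tfrac1{12}+\tfrac1{20}+\tfrac1{50}<\tfrac16.\qquad∎$$

### 2. Bounded scores

Set $\theta_r=18/\sqrt r$ for $r<D$, and $\theta_D=0$.

**Lemma 3.** *Suppose that (A1) holds. Then every Hermitian $O$ admits real numbers $\alpha$ and $f(j,b)$ with*
$$|f(j,b)|\le6\|O\|_2,\qquad\Big\|O-\alpha\mathbb I-\sum_{j,b}f(j,b)E_{j,b}\Big\|_\infty\le\theta_r\|O\|_2 .$$

*Proof.* We first show that every traceless Hermitian $X$, of any rank, obeys
$$\|X\|_2\le6\Phi(X)+\theta_r\|X\|_1.\tag{A2}$$
Sort the eigenvalues by decreasing modulus and cut them into groups of $r$. This gives $X=X_0+X_1+\cdots$. Each eigenvalue of $X_i$, $i\geq1$, has modulus at most $\|X_{i-1}\|_1/r$. Hence $t=\sum_{i\ge1}\|X_i\|_2$ is at most $\|X\|_1/\sqrt r$, and it vanishes if $r=D$. Lemma 1 and (A1) give $\Phi(X_i)\le2\|X_i\|_2$ and
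$$\Phi(X)\ge\Phi(X_0)-2t\ge\bar\Phi(X_0)-\tfrac16\|X\|_2-2t\ge\bar\Phi(X)-\tfrac16\|X\|_2-3t\ge\tfrac16\|X\|_2-3t .$$
This proves (A2).

By scaling, assume $\|O\|_2=1$. Consider the set of Hermitian matrices
$$\mathcal K=\Big\{\alpha\mathbb I+\sum_{j,b}f(j,b)E_{j,b}+Y:\ \alpha\in\mathbb R,\ |f|\le6,\ \|Y\|_\infty\le\theta_r\Big\}.$$
It is closed and convex, being the sum of a line and a compact convex set. If $O\notin\mathcal K$, some Hermitian $X$ satisfies $\mathrm{tr}(OX)>\sup_{A\in\mathcal K}\mathrm{tr}(AX)$. The supremum is finite only if $X$ is traceless, and then it equals $6\Phi(X)+\theta_r\|X\|_1$. Since $\mathrm{tr}(OX)\le\|X\|_2$, this contradicts (A2). ∎

### 3. Feature prediction with a fixed list

**Theorem 4** (Detailed restatement of Theorem 1). *Let $r=\min(D,\lceil1296R\rceil)$ and $k=Cr$. Fix any list that satisfies (A1). For every state $\rho$ and every $\delta\in(0,1)$, Algorithm 1 has the following guarantees.*

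1. *Let $O_1,\dots,O_M$ be Hermitian with $\mathrm{tr}(O_i^2)\le B$. They may depend on the list and on $\rho$, but not on the outcomes. If $N\ge288R\log(2M/\delta)$, all $M$ predictions are $\epsilon$-accurate with probability at least $1-\delta$.*
2. *If $N\ge288R\,(kD+\log(2/\delta))$, then with probability at least $1-\delta$ the predictions are $\epsilon$-accurate for all $O$ with $\mathrm{tr}(O^2)\le B$ simultaneously.*
3. *If $r=D$, every prediction is unbiased.*

*The same statements hold if $j$ is drawn uniformly and independently for each copy.*

*Proof.* The output has expectation $\alpha+\sum_{j,b}f(j,b)\,\mathrm{tr}(E_{j,b}\rho)$. By Lemma 3, its bias is at most $\theta_r\sqrt B\le\epsilon/2$, and the bias is zero if $r=D$.

For fixed $f$, the $N$ scores are independent and lie in $[-6\sqrt B,6\sqrt B]$. By Hoeffding's inequality, their average deviates from its mean by more than $\epsilon/2$ with probability at most $2e^{-N/(288R)}$. A union bound proves the first claim.

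The deviation is linear in $f$, so its modulus on the cube $|f|\le6\sqrt B$ is largest at a vertex. A union bound over the $2^{kD}$ vertices proves the second claim. ∎

Rounding $N$ up to a multiple of $k$ costs $\mathcal O(R)$ copies. For constant $\delta$ and $M\ge2$, the smaller of the two sample sizes therefore has the order given in Eq. (1).

## Appendix B: Proof of Theorem 2

### 1. Detailed statement and proof idea

**Theorem 5** (Detailed restatement of Theorem 2). *Let $1\le B\le D$ and $\epsilon\le1/16$. Consider POVMs on $\mathbb C^D$ with $L<D\min(D/2,R/128)$ elements in total. There are a projector $P$ with $\mathrm{tr}(P^2)\le B$ and states $\rho_\pm$ that have the same outcome distribution under every one of these POVMs, although $\mathrm{tr}(P\rho_+)-\mathrm{tr}(P\rho_-)>2\epsilon$.*

No estimator can then succeed with probability above $1/2$ on both states, even if it selects measurements from the list adaptively.

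*Proof idea:* As in the lower bound of [1], we rotate the observable at random. The list then sees only a small part of it. Removing this part leaves an invisible matrix whose trace norm is small enough to turn it into a difference of two states.

### 2. Construction of the two states

Let $r=\min(\lfloor B\rfloor,D/2)$, so that $B/2\le r\le B$. A projector $P$ of rank $r$ satisfies $r/2\le\|P^\circ\|_2^2\le r$ and $\|P^\circ\|_1\le2r$.

Let $Q$ be the orthogonal projection onto the real span of the traceless parts of the POVM elements. This span has dimension at most $L-1$. Unitary conjugation acts irreducibly on traceless Hermitian matrices, so a Haar-random $P$ obeys
$$\mathbb E\|QP^\circ\|_2^2\le\frac{L-1}{D^2-1}\|P^\circ\|_2^2\le\frac L{D^2}\|P^\circ\|_2^2 .$$

Fix a $P$ that achieves this bound and set $X=P^\circ-QP^\circ$. This matrix is traceless and orthogonal to every POVM element. Since $L<D^2/2$,
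$$\mathrm{tr}(PX)=\|P^\circ\|_2^2-\|QP^\circ\|_2^2\ge r/4 .$$
Since $L/D<r/(64\epsilon^2)$ and $\epsilon\le1/16$,
$$\|X\|_1\le2r+\sqrt D\,\|QP^\circ\|_2\le2r+\sqrt{Lr/D}<\frac r{4\epsilon}.$$

The positive and negative parts $X_\pm$ both have trace $\|X\|_1/2$. The states $\rho_\pm=2X_\pm/\|X\|_1$ therefore have identical statistics, and
$$\mathrm{tr}(P\rho_+)-\mathrm{tr}(P\rho_-)=\frac{2\,\mathrm{tr}(PX)}{\|X\|_1}>2\epsilon.\qquad∎$$

## Appendix C: Proof of Theorem 3

### 1. Flat readouts preserve low-rank features

Let $\{V_s\}$ be a list of $n$-qubit unitaries, and let $n=a+q$. For $y\in\{0,1\}^a$, define
$$K_{s,y}=2^{a/2}(\langle y|\otimes\mathbb I)V_s .$$
We write $\mathbb E_{s,y}$ for the uniform average. The list is *$\eta$-flat on $a$ qubits* if every state $\sigma$ obeys
$$\mathbb E_{s,y}\big|\mathrm{tr}(K_{s,y}\sigma K_{s,y}^\dagger)-1\big|\le\eta .$$
Equivalently, the readout of the first $a$ qubits is within $\ell_1$-distance $\eta$ of uniform, on average over $s$. Up to normalization, this is the metric uncertainty relation of [24].

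**Lemma 4.** *Suppose that the list is $\eta$-flat. Let $O=W\Lambda W^\dagger$ be Hermitian, where $W$ is a $D\times r$ isometry. Call $(s,y)$ good if $\|K_{s,y}W\|_\infty^2\le2$. Set $O_{s,y}=K_{s,y}OK_{s,y}^\dagger$ for good pairs and $O_{s,y}=0$ otherwise. Then $\|O_{s,y}\|_2\le2\|O\|_2$, and every state $\rho$ satisfies*
$$\big|\mathbb E_{s,y}\,\mathrm{tr}(O_{s,y}K_{s,y}\rho K_{s,y}^\dagger)-\mathrm{tr}(O\rho)\big|\le13r^2\eta\|O\|_\infty .$$

*Proof.* The norm bound follows from the definition of a good pair. Abbreviate $K=K_{s,y}$. By the spectral theorem, $\mathbb E|\mathrm{tr}(KXK^\dagger)-\mathrm{tr}X|\le\eta\|X\|_1$ for Hermitian $X$. Splitting $|\phi\rangle\langle\psi|$ into Hermitian and anti-Hermitian parts gives, for unit vectors,
$$\mathbb E\big|\langle\psi|K^\dagger K|\phi\rangle-\langle\psi|\phi\rangle\big|\le2\eta.\tag{C1}$$
Summing over matrix entries yields $\mathbb E\|W^\dagger K^\dagger KW-\mathbb I\|_\infty\le2r^2\eta$. By Markov's inequality, a pair is bad with probability at most $2r^2\eta$.

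By linearity, it suffices to treat $\rho=|\phi\rangle\langle\phi|$. Put
$$\xi=W^\dagger\phi,\qquad\xi'=W^\dagger K^\dagger K\phi,\qquad\omega=\|K\phi\|^2 .$$
Then $\|\xi\|\le1$, $\mathbb E|\omega-1|\le\eta$, and (C1) gives $\mathbb E\|\xi'-\xi\|\le2r\eta$. On good pairs, $\|\xi'\|^2\le2\omega$.

The error in the lemma is at most $\mathbb E\Delta$, where $\Delta=|\mathbf 1_{\rm good}\,\xi'^\dagger\Lambda\xi'-\xi^\dagger\Lambda\xi|$. There are three cases.

- On bad pairs, $\Delta\le\|O\|_\infty$.
- On good pairs with $\omega\le2$, we have $\|\xi'\|\le2$, so $\Delta\le3\|O\|_\infty\|\xi'-\xi\|$.
- On good pairs with $\omega>2$, we have $\Delta\le(2\omega+1)\|O\|_\infty\le5(\omega-1)\|O\|_\infty$.

Hence $\mathbb E\Delta\le(2r^2+6r+5)\eta\|O\|_\infty\le13r^2\eta\|O\|_\infty$. ∎

### 2. Flattening a constant fraction of the qubits

We use three standard objects, each computable in polynomial time.

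**Fact 2.**

- (a) *Codes* [30]. There is a constant $\mu\in(0,1/3)$ such that, for all large $m$, there is a binary code of length $m$ with at least $2^{\mu m}$ words and distance at least $3\mu m$.
- (b) *Expander walks* [31, Chapter 4]. Fix $\gamma>0$. For $\beta\in(0,1/2)$, one can sample $g=\mathcal O(\log(1/\beta))$ elements of $\{1,\dots,m'\}$ with $\mathcal O(\log(m'/\beta))$ random bits so that any given set of size at least $\gamma m'$ is missed with probability at most $\beta$.
- (c) *Weak designs* [27]. For all $\tau,\ell$, there are sets $S_1,\dots,S_\ell\subseteq\{1,\dots,\tau^2\}$ of size $\tau$ with $\sum_{j<i}2^{|S_i\cap S_j|}\le3\ell$ for each $i$.

Depth is measured with two-qubit gates allowed between any pair of qubits.

**Lemma 5.** *There is an absolute constant $C_1$ with the following property. Let $0<\zeta<1/2$, $\nu=\log_2(n/\zeta)$ and $C_1\nu\le m\le n$. There is an explicit list of $2^{\mathcal O(\nu^2)}$ circuits on $m$ qubits that is $\zeta$-flat on $\ell=\lfloor\mu m/16\rfloor\ge\mu m/32$ qubits. Each circuit consists of $\mathcal O(m\nu)$ Hadamard and CNOT gates and has depth $\mathcal O(\nu\log m)$.*

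*Proof.* Each circuit is a Hadamard layer followed by a linear map. The two are chosen independently.

*Step 1: the Hadamard layer.* Take $t=\lceil8/\zeta\rceil$ codewords from Fact 2(a), which is possible for large $C_1$. Let $H_i$ apply Hadamard gates on the support of the $i$th word. Given a state $\sigma$, set
$$p_i(x)=\langle x|H_i\sigma H_i|x\rangle,\qquad T_i=\{x:p_i(x)>2^{-\mu m}\}.$$
Then $|T_i|\le2^{\mu m}$. Let $\Pi_i$ project onto the span of the vectors $H_i|x\rangle$ with $x\in T_i$.

For $i\ne j$, the entries of $H_iH_j$ have modulus at most $2^{-3\mu m/2}$. Thus $\|\Pi_i\Pi_j\|_\infty\le2^{-\mu m/2}$. The norm of $\sum_i\Pi_i$ equals that of the block matrix $(\Pi_i\Pi_j)_{ij}$, which is at most $1+t2^{-\mu m/2}$. Consequently,
$$\mathbb E_i\,p_i(T_i)\le1/t+2^{-\mu m/2}.\tag{C2}$$

*Step 2: the linear map.* Write $x=(u,v)$ with $u\in\mathbb F_2^\ell$ and $v\in\mathbb F_2^{m'}$, where $m'=m-\ell$. Fix a constant $\gamma\in(0,1/2)$ with binary entropy at most $\mu/4$, and put $\beta=(\zeta/(4m))^2$.

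We form sparse parities as in [32]. A string $z$ of $\tau=\mathcal O(\nu)$ bits specifies a sample $i_1,\dots,i_g$ from Fact 2(b) and $g$ further bits $c_1,\dots,c_g$. Define $w_z(v)=\sum_hc_hv_{i_h}$ modulo 2. Then $\mathbb E_z(-1)^{w_z(v)}$ equals the probability that the sample misses the support of $v$. This is at most $\beta$ unless $v$ has weight below $\gamma m'$. There are at most $2^{\mu m/4}$ such exceptional vectors.

For a seed $s\in\{0,1\}^{\tau^2}$, the circuit maps $(u,v)$ to $(y,v)$, where
$$y_i=u_i+w_{s|S_i}(v),\qquad1\le i\le\ell .$$

*Step 3: the output is nearly uniform.* Let $p$ be any subnormalized distribution with $p(x)\le2^{-\mu m}$ for all $x$. Replace the bits of $y$ by uniform bits one at a time, starting from the last. This bounds the seed-averaged $\ell_1$-distance between the law of $y$ and the uniform measure of equal mass by $\sum_i\mathbb E_s\,d_i(s)$, where
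$$d_i(s)=\sum_{y_{<i}}\Big|\sum_{x\mapsto y_{<i}}p(x)(-1)^{y_i}\Big| .$$

Fix $i$ and all seed bits outside $S_i$, and write $z=s|S_i$. Partition the strings $x$ according to $u$ and the values $w_{s|S_j}(v)$ for all $j<i$ and all $z$. By Fact 2(c), these data comprise at most $4\ell$ bits. So there are at most $2^{\mu m/4}$ classes, and the partition does not depend on $z$.

On a class $\mathcal C$, the string $u$ is constant, and so is $y_{<i}$ for each $z$. Expanding the square and separating the exceptional differences $v+v'$ gives
$$\mathbb E_z\Big(\sum_{x\in\mathcal C}p(x)(-1)^{w_z(v)}\Big)^2\le\beta\,p(\mathcal C)^2+2^{-3\mu m/4}p(\mathcal C).$$
The triangle inequality and Cauchy–Schwarz now yield
$$\mathbb E_z\,d_i\le\sum_{\mathcal C}\Big(\sqrt\beta\,p(\mathcal C)+2^{-3\mu m/8}\sqrt{p(\mathcal C)}\Big)\le\sqrt\beta+2^{-\mu m/4}.$$

Apply this bound to each distribution from Step 1 with its heavy set removed. Restoring the removed mass adds at most twice that mass to the distance. By (C2), the average distance from uniform is at most
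$$2/t+2\cdot2^{-\mu m/2}+\ell\big(\sqrt\beta+2^{-\mu m/4}\big)\le\zeta/2+(m+2)2^{-\mu m/4}.$$
This is at most $\zeta$ for large $C_1$.

*Step 4: cost.* The list has $t2^{\tau^2}$ members. Implement the linear map in $g$ passes, where pass $h$ adds the $h$th term of every parity. Within a pass, each target has at most one control, so the pass consists of disjoint fan-outs.

A fan-out needs no ancillas. Let $A$ be a doubling tree of CNOT gates on its targets that sends $(1,0,\dots,0)$ to $(1,\dots,1)$. Apply $A^{-1}$, then one CNOT from the control to the first target, then $A$. Each pass thus has $\mathcal O(m)$ gates and depth $\mathcal O(\log m)$. ∎

### 3. Feature prediction with the explicit list

**Fact 3** ([1, Lemma 1]). *Apply a uniformly random $q$-qubit Clifford unitary $G$ to a state $\sigma$ and measure, with outcome $y'$. For Hermitian $A$, the variable $(2^q+1)\langle y'|GAG^\dagger|y'\rangle-\mathrm{tr}A$ has mean $\mathrm{tr}(A\sigma)$ and variance at most $3\,\mathrm{tr}(A^2)$.*

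**Theorem 6** (Detailed restatement of Theorem 3). *Let $n\ge2$ and $\lambda=\log_2(2nR)$. There is a list of $k=2^{\mathcal O(\lambda^2\log n)}$ ancilla-free Clifford circuits, each computable from its index in time $\mathrm{poly}(n,\lambda)$, with $\mathcal O(n\lambda)$ gates and depth $\mathcal O(\lambda^2\log n)$. Every Hermitian $O$ with $\mathrm{tr}(O^2)\le B$ has a score $f$ such that, for every state $\rho$ measured with a uniformly random member of the list,*
$$|\mathbb Ef-\mathrm{tr}(O\rho)|\le\epsilon/2,\qquad\mathbb Ef^2\le16B .$$
*Hence $\mathcal O(R\log(2M/\delta))$ copies give $M$ predictions that are all $\epsilon$-accurate with probability at least $1-\delta$. If $O$ projects onto a stabilizer state, $f$ is computable in polynomial time.*

*Proof.* Put $\eta=2^{-14}R^{-5/2}$ and $\zeta=\eta/n$, so that $\nu=\mathcal O(\lambda)$. Starting from all $n$ qubits, repeat the following while at least $C_1\nu$ qubits remain: apply Lemma 5 to the remaining qubits with a fresh seed, and set the flattened qubits aside. Let $q<C_1\nu$ be the number left at the end. The register shrinks geometrically, so there are $\mathcal O(\log n)$ rounds, and never more than $n$.

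Qubits that have been set aside may be measured at once. Conditioned on earlier seeds and outcomes, the remaining qubits are in a state that is independent of the next seed. Lemma 5 holds for every state, so the errors add. The resulting list $\{V_s\}$ is $\eta$-flat on $a=n-q$ qubits.

The final list consists of all circuits $U=(\mathbb I\otimes G)V_s$, where $G$ ranges over the $q$-qubit Clifford group modulo phases. This group has $2^{\mathcal O(q^2)}$ elements, which can be indexed efficiently and implemented with $\mathcal O(q^2)$ gates [33, 34]. Summing the costs of all rounds gives the stated bounds.

Given $O$, delete its eigenvalues of modulus at most $\epsilon/4$. This changes every expectation value by at most $\epsilon/4$ and leaves a matrix of rank $r\le16R$. If nothing is left, take $f=0$. Otherwise, form $O_{s,y}$ from the truncated matrix as in Lemma 4, and give the outcome $(y,y')$ the score
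$$f=(2^q+1)\langle y'|GO_{s,y}G^\dagger|y'\rangle-\mathrm{tr}(O_{s,y}).$$

Conditioned on $(s,y)$, Fact 3 bounds the second moment by $4\|O_{s,y}\|_2^2\le16B$. The unnormalized state after outcome $y$ is $2^{-a}K_{s,y}\rho K_{s,y}^\dagger$, so
$$\mathbb Ef=\mathbb E_{s,y}\,\mathrm{tr}(O_{s,y}K_{s,y}\rho K_{s,y}^\dagger).$$
By Lemma 4, the total bias is at most $\epsilon/4+13(16R)^2\eta\sqrt B\le\epsilon/2$.

By Chebyshev's inequality, the mean of $\lceil256R\rceil$ scores is within $\epsilon/2$ of $\mathbb Ef$ with probability at least $3/4$. The median of $\mathcal O(\log(2M/\delta))$ such means fails with probability at most $\delta/M$. A union bound gives the sample size.

Finally, let $O=|\psi\rangle\langle\psi|$ for a stabilizer state $\psi$. No truncation is needed. Put $\omega=\|K_{s,y}\psi\|^2$. The score is $2^a(2^q+1)|\langle y,y'|U|\psi\rangle|^2-\omega$ if $\omega\le2$, and zero otherwise. Both terms are rescaled outcome probabilities of a stabilizer circuit, so they are computable in polynomial time [34]. ∎

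## References

[1] H.-Y. Huang and R. Kueng, Predicting features of quantum systems from very few measurements, arXiv:1908.08909.

[2] H.-Y. Huang, R. Kueng and J. Preskill, Predicting many properties of a quantum system from very few measurements, Nat. Phys. 16, 1050 (2020).

[3] Z. Yang, D. Chen and H. Zhu, Optimal shadow estimation with minimal measurement settings, arXiv:2606.20003.

[4] M. McGinley and M. Fava, Shadow tomography from emergent state designs in analog quantum simulators, Phys. Rev. Lett. 131, 160601 (2023).

[5] Y. Wang and X. Zhu, A single fixed shallow circuit for classical shadows of arbitrary n-qubit states, arXiv:2609.07032.

[6] Z. Yang, B. Xiao and H. Zhu, Sharp uniform Fisher information bounds from projective designs, arXiv:2611.17288.

[7] T. Schuster, J. Haferkamp and H.-Y. Huang, Random unitaries in extremely low depth, Science 389, 92 (2025).

[8] J. Helsen and M. Walter, Thrifty shadow estimation, Phys. Rev. Lett. 131, 240602 (2023).

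[9] Z. Li, D. Chen, D. Qin, Y. Yang and Y. Zhou, Quantum nonlinear properties from a single measurement setting, arXiv:2605.09958.

[10] H.-Y. Huang, R. Kueng and J. Preskill, Efficient estimation of Pauli observables by derandomization, Phys. Rev. Lett. 127, 030503 (2021).

[11] H.-Y. Huang, J. Preskill and M. Soleimanifar, Certifying almost all quantum states with few single-qubit measurements, FOCS 2024.

[12] A. Coladangelo, J. Li, J. Slote and E. Wu, The power of two bases, arXiv:2602.11616.

[13] A. Caprotti, J. Morris and B. Dakić, Post-processing optimization and optimal bounds for non-adaptive shadow tomography, arXiv:2601.16266.

[14] A. Seshadri et al., Versatile fidelity estimation with confidence, Phys. Rev. Lett. 133, 020402 (2024).

[15] P. Sen, Random measurement bases, quantum state distinction and applications to the hidden subgroup problem, CCC 2006.

[16] A. Ambainis and J. Emerson, Quantum t-designs: t-wise independence in the quantum world, CCC 2007.

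[17] V. Voroninski, Quantum tomography from few full-rank observables, arXiv:1309.7669.

[18] W. Li and J. Liu, The exact information cost of randomized measurements in quantum metrology, arXiv:2611.00599.

[19] G. Aubrun and C. Lancien, Zonoids and sparsification of quantum measurements, Positivity 20 (2016).

[20] Y. Chen, Y. Chi and A. Goldsmith, Exact and stable covariance estimation from quadratic sampling via convex programming, IEEE Trans. Inf. Theory 61 (2015).

[21] M. Kabanava, R. Kueng, H. Rauhut and U. Terstiege, Stable low-rank matrix recovery via null space properties, arXiv:1507.07184.

[22] Y. Lyubarskii and R. Vershynin, Uncertainty principles and vector quantization, IEEE Trans. Inf. Theory 56 (2010).

[23] B. Carl and A. Defant, Asymptotic estimates for approximation quantities of tensor product identities, J. Approx. Theory 88 (1997).

[24] O. Fawzi, P. Hayden and P. Sen, From low-distortion norm embeddings to explicit uncertainty relations and efficient information locking, J. ACM 60 (2013).

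[25] P. Indyk, Uncertainty principles, extractors, and explicit embeddings of $\ell_2$ into $\ell_1$, STOC 2007.

[26] L. Trevisan, Extractors and pseudorandom generators, J. ACM 48 (2001).

[27] R. Raz, O. Reingold and S. Vadhan, Extracting all the randomness and reducing the error in Trevisan's extractors, J. Comput. Syst. Sci. 65 (2002).

[28] P. Hayden and A. Winter, Weak decoupling duality and quantum identification, IEEE Trans. Inf. Theory 58 (2012).

[29] E. Meckes and M. Meckes, Spectral measures of powers of random matrices, Electron. Commun. Probab. 18 (2013).

[30] J. Justesen, A class of constructive asymptotically good algebraic codes, IEEE Trans. Inf. Theory 18 (1972).

[31] S. Vadhan, Pseudorandomness, Found. Trends Theor. Comput. Sci. 7 (2012).

[32] J. Naor and M. Naor, Small-bias probability spaces: efficient constructions and applications, SIAM J. Comput. 22 (1993).

[33] R. Koenig and J. Smolin, How to efficiently select an arbitrary Clifford group element, J. Math. Phys. 55, 122202 (2014).

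[34] S. Aaronson and D. Gottesman, Improved simulation of stabilizer circuits, Phys. Rev. A 70, 052328 (2004).
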